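# Exact Storage of Arbitrary Words in the Hopfield Model with Hidden Neurons

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Hopfield network with $n$ visible neurons stores a set of words exactly if the visible parts of its stable states are these words and no others. The number of hidden neurons needed to store every set of at most $K$ words exactly is found to be of the order $\min\{K/n,\,H^{1/3}\}$, where $H=K\log(2^{n+1}/K)$, for large $n$ and $n\log^2 n\le K\le 2^n$. A network of $O(n+H^{1/3})$ neurons is shown to perform exact nearest neighbor search as well, in every order of asynchronous updates, provided that the probe is loaded in two copies and the remaining neurons start in a fixed state. Thus $O(n)$ neurons with $O(n)$-bit weights can hold $n^2$ arbitrary words with no parasitic memories. For nearest neighbor search, the optimal order of the network size is also obtained at every weight precision that is at least logarithmic in that size.**

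## I. Introduction

An ideal associative memory accepts any list of words, remembers nothing else, and answers each probe with the closest word on the list. The Hopfield model [10] was proposed as a physical approximation to such a memory. Abu-Mostafa and St. Jacques [1] showed that a network of $N$ neurons holds on the order of $N^3$ bits, which is room for about $N^2$ words. They then proved that no more than $N$ arbitrary words can be made stable, and they pointed to the large number of parasitic stable states. This left open whether the cubic information capacity can be used for associative memory at all.

We show that it can, up to a constant factor, if some neurons are hidden. Hidden neurons are unavoidable for arbitrary lists, because without them two words that differ in one bit cannot both be stable [6]. Let $h(n,K)$ be the least number of hidden neurons with which every nonempty set of at most $K$ words of length $n$ can be stored with no parasitic memories. We prove that, for large $n$,

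$$h(n,K)=\Theta\big(\min\{K/n,\ H^{1/3}\}\big),\qquad n\log^2n\le K\le2^n, \tag{1}$$

where $H=K\log(2^{n+1}/K)$ is, up to a constant factor, the number of bits needed to specify the set. Logarithms are to base 2.

Each hidden neuron is therefore worth on the order of $n$ words until $K$ reaches $n^2$. Beyond that point, the stored information grows as the cube of the number of neurons. In particular, $\Theta(2^{n/3})$ neurons are necessary and sufficient to realize every nonempty subset of the $n$-cube.

With $O(n+H^{1/3})$ neurons, the same network can also carry out nearest neighbor search from a suitably loaded probe. The weights that achieve this have $O(N)$ bits. We show that such precision is necessary when $H$ is of the order $N^3$, and we find what can be done with less.

The usual way to store arbitrary words is to give each one its own hidden neuron [4]. Better bounds for related representation problems have a square-root form. Every Boolean function has a circuit of $O((2^n/n)^{1/2})$ threshold gates [12]. On the order of $2^{n/2}$ auxiliary variables are necessary and sufficient to write every real function on the cube as a minimum of a quadratic [2]. We know of no earlier construction of arbitrary stable sets that improves on $H^{1/2}$ neurons by more than logarithmic factors.

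Networks with very many robust stable states are known [7], [9], but those states are dictated by the construction. For random words and the projection rule, Xie [16] has recently shown that the ground states are, with high probability, just the words and their negatives for up to $n-1$ words.

Section II describes the model, and Section III derives the lower bounds. Section IV treats exact storage with few hidden neurons. It also shows that the set of stable states carries essentially the whole information capacity. Section V treats nearest neighbor search and completes the proof of (1). The Appendix constructs the threshold circuit that reads the words out of the weights.

## II. The Hopfield Model with Hidden Neurons

We write the state of a neuron as 0 (off) or 1 (on), which is equivalent to the $\pm1$ convention. A network with symmetric zero-diagonal weights $w_{ij}$ and thresholds $t_i$ has the energy

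$$E(z)=-\sum_{i<j}w_{ij}z_iz_j+\sum_i t_iz_i .$$

Since $z_i^2=z_i$, every polynomial of degree at most two is the energy of a network, up to an additive constant. We specify networks by their energies.

Let $\Delta_jE(z)$ be the energy with neuron $j$ on minus the energy with neuron $j$ off, the other neurons being as in $z$. An update turns neuron $j$ on if $\Delta_jE\le0$ and off otherwise. A neuron is *unstable* if an update would change it, and a state is *stable* if no neuron is unstable. Every change either lowers the energy or preserves it and turns a neuron on. Hence every run in which all neurons keep being updated ends in a stable state.

Lowering the thresholds slightly removes all ties without altering any update. For integer weights, one can replace $E$ by $2E-\sum z_i$. After this, on and off can be interchanged at any neuron. We call this *complementing* the neuron.

Of the $N=n+h$ neurons, $n$ are visible and $h$ are hidden. The network *stores $S\subseteq\{0,1\}^n$ exactly* if the set of visible parts of its stable states is $S$. Such a network ends on a word of $S$ from every initial state. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

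## III. Information Capacity

There are at most $2^{q^2}$ threshold functions of $q\ge4$ variables [1, Appendix]. Counting them as in [1] gives one obstruction to exact storage. A second obstruction appears when the words agree in most positions, since the constant neurons then supply no information to the others.

*Theorem 1:* Let $n\ge4$ and $4\le K\le2^n$. Suppose that every nonempty set of at most $K$ words can be stored exactly with $N=n+h$ neurons.

(a) Then $H\le2N^3$. If integer weights and thresholds of magnitude less than $2^b$ suffice, then also $H\le2(b+1)N^2$.

(b) If $h\le n$ and $K\le2^{n/2}$, then $K\le16n(h+2\log K+1)$.

*Proof:* There are at least $2^{H/2}$ sets to be stored. For $K\le2^{n-1}$, this follows from $\binom{2^n}{K}\ge(2^n/K)^K$. For larger $K$, there are at least $2^{2^n-1}$ sets, while $H<1.1\cdot2^n$.

The update rules of the neurons determine the stored set. There are at most $2^{N^3}$ systems of rules, and at most $2^{(b+1)N^2}$ networks with the stated integer parameters. This proves (a).

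For (b), put $D=\min\{n,\ h+\lceil2\log K\rceil\}$, so that $h\le D$ and $K\le2^{D/2}$. Consider the sets of $K$ words that vanish outside the first $D$ positions. There are at least $(2^D/K)^K\ge2^{KD/2}$ of them.

Such a set is determined by the update rules restricted to states in which the other $n-D$ visible neurons are off. There are at most $2n$ restricted rules, each a threshold function of at most $2D$ variables. Hence $KD/2\le2n(2D)^2$, or $K\le16nD$. ∎

Neither bound depends on the symmetry of the weights.

## IV. Stable States

Our constructions first create many candidate stable states and then remove the unwanted ones. A neuron that is off exerts no influence on the others. It can therefore watch a linear inequality without disturbing the network, and turn on only when the inequality fails.

*Lemma 1:* Let $E$ be an energy on $\{0,1\}^m$, and let $z^*$ be any state. Let $\ell_1,\dots,\ell_r$, with $r\ge1$, be affine functions with integer coefficients. Call $z$ *admissible* if $\ell_i(z)\ge0$ for all $i$. One can add $r+1$ neurons so that the following hold.

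(a) The stable states are the states $(z,0,\dots,0)$ with $z$ admissible and stable for $E$, together with $(z^*,1,\dots,1)$.

(b) At $(z,0,\dots,0)$ with $z$ admissible, the new neurons stay off and the old ones update as under $E$.

*Proof:* With new neurons $a_0,\dots,a_r$, take the energy

$$E(z)+\sum_{i=1}^r a_i\big(2\ell_i(z)+1\big)+A\,a_0\,d(z,z^*)+\Lambda a_0\Big(1-2\sum_{i=1}^ra_i\Big).$$

Here $d$ is Hamming distance, which is affine in $z$. The constant $A$ exceeds every change in the first two terms caused by flipping one $z_j$, and $\Lambda>Am+\max_{i,z}|2\ell_i(z)+1|$.

An update turns $a_0$ on exactly when some $a_i$ with $i\ge1$ is on. If $a_0=0$, an update turns $a_i$ on exactly when $\ell_i(z)<0$. This proves (b) and identifies the stable states with $a_0=0$. If $a_0=1$, every $a_i$ is driven on and $z$ is driven to $z^*$. The resulting state is stable. ∎

Lemma 1 spends one hidden neuron on each inequality. To use fewer, we let the visible neurons do the checking. They are held in place by a record of their Hamming weight, as in a Berger code [5], and selected ones are released.

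*Lemma 2:* Let $Q(x,y)$ be an energy on $\{0,1\}^n\times\{0,1\}^p$. Let $r$ linear inequalities in $(x,y)$ with integer coefficients be given. For each $j\le n$, let $\delta_j(y)$ be an affine function with nonnegative integer values, and say that neuron $x_j$ is *selected* if $\delta_j(y)=0$. Call $(x,y)$ a *solution* if it satisfies the inequalities and

$$\Delta_jQ(x,y)\le0\quad\text{for every selected } j \text{ with } x_j=1. \tag{2}$$

There is a network of $n+2p+r+\lceil\log(n+1)\rceil+3$ neurons, including $x$ and $y$, with exactly one stable state extending each solution and one further stable state. The $x$-part of the further state can be prescribed. It is the only stable state in which the neuron $a_0$ of Lemma 1 is on.

*Proof:* Add a copy $y'$ of $y$, and add $\lceil\log(n+1)\rceil$ neurons that represent an integer $c$ in binary. Choose an integer $U$ larger than all values of the $\delta_j$, and put

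$$E=Q+M\Big[U\Big(\sum_jx_j-c\Big)^2+\sum_jx_j\big(U-\delta_j(y)\big)\Big]+M'\sum_k(y_k-y_k')^2 .$$

Here $M$ exceeds every change in $Q$ caused by one flip, and $M'$ exceeds every such change in the first two terms. Apply Lemma 1 to the given inequalities and to the two inequalities that express $\sum x_j=c$.

In a stable state we have $y'=y$, and then neither $y$ nor $y'$ can change. Suppose that $\sum x_j=c$. Flipping a bit of $c$, or turning some $x_j$ on, raises the bracket by at least 1. Turning $x_j$ off raises it by exactly $\delta_j(y)$. Thus only a selected neuron that is on can be unstable, and for such a neuron $\Delta_jE=\Delta_jQ$. ∎

This already answers a question of [1] about the effect of the storage format. Let $C(N)$ be the information capacity defined there, namely the logarithm of the number of systems of update rules on $N$ neurons. Let $C_s(N)$ be the logarithm of the number of different sets of stable states, with all $N$ neurons observed.

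*Corollary:* $C_s(N)\le C(N)\le C_s\big(N+3\lceil\log(N+1)\rceil+3\big)$.

*Proof:* The rules determine the stable states, which gives the first inequality. For the second, apply Lemma 2 to an arbitrary energy $Q(x)$ on $N$ neurons. Use no inequalities, and let $\delta_j(y)$ be the Hamming distance from $y$ to the binary expansion of $j$. The solutions with $y=j$ and $x_j=1$ are exactly those with $\Delta_jQ(x)\le0$. Since $\Delta_jQ$ does not depend on $x_j$, the stable states reveal every update rule of $Q$. ∎

There is a difficulty in using Lemma 2 to store words. A selected neuron checks nothing if it is off, so we must certify that it is on. We do this with a tree in which each level certifies the next.

*Theorem 2:* For all sufficiently large $n$, every nonempty set $S$ of $K\le n^2$ words is stored exactly by a network with $O(K/n+\log^2n)$ hidden neurons and exactly $K$ stable states.

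*Proof:* Put $g=\lceil4\log n\rceil$, and let $q$ be the largest integer with $2g(2^{q+1}-1)\le n$. Give each node of a complete binary tree of depth $q$ its own block of $2g$ visible neurons. Half of each block has the sign $\epsilon_j=+1$, and the other half has $\epsilon_j=-1$. Visible neurons outside the tree have $\epsilon_j=+1$. Within each leaf, form $g$ pairs of neurons of opposite signs. The total number of pairs is $P=2^qg>n/8$.

After complementing some visible neurons, we may assume that every word of $S$

1. has a 1 in every half block, and
2. is equal to $(1,1)$ on at least $P/8$ pairs.

Indeed, complement each neuron independently with probability $1/2$. By a union bound and Hoeffding's inequality, the probability of failure is at most $n^32^{-g}+n^2e^{-P/32}<1$.

Set aside one word of $S$ for the further stable state of Lemma 2. Give each pair $s=\lceil8K/P\rceil$ slots. Assign the remaining words to distinct slots, each word to a pair on which it is $(1,1)$. Every word has at least $K$ slots to choose from, so this can be done greedily.

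Put

$$c_j=\epsilon_j2^j,\qquad V(x)=\sum_{j=1}^nc_jx_j .$$

The function $V$ is injective and has even values. Label each occupied slot with the value of $V$ at its word, and label each empty slot with 1.

The vector $y$ has the following parts.

- There are $q-1$ bits that choose a path $\nu_0,\dots,\nu_{q-1}$ from the root.
- There is a register $D_0$ of $2g$ bits, meant to copy the root block.
- For $1\le d\le q$, there is a register $D_d$ of $4g$ bits, meant to copy the two children of $\nu_{d-1}$.
- There is an indicator vector that chooses one of the $2g$ pairs in the children of $\nu_{q-1}$.
- There is an indicator vector that chooses one of the $s$ slots.

We impose $O(\log^2n)$ linear inequalities. They say that each indicator vector has exactly one 1, that $D_0$ equals the root block, that each half block in each register contains a 1, and that $D_q$ shows $(1,1)$ at the chosen pair.

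The selected neurons are those in $\nu_0,\dots,\nu_{q-1}$ and in the chosen pair. For a neuron of an internal node, $\delta_j$ counts the path bits that disagree with the address of that node. For a leaf neuron, it counts those that disagree with the address of the parent, plus one minus the indicator bit of its pair. Outside the tree, $\delta_j=1$.

For an internal node $\nu$ of depth $d$, define the following affine functions.

- $A_\nu(x)=\sum_{j\in\nu}\epsilon_jx_j$.
- $\hat A_\nu(y)$ is the same expression in the bits of $D_d$. We use the left or right half of $D_d$ according as $\nu$ is a left or right child, and all of $D_0$ for the root.
- $R_\nu(x)$ is the binary number formed by the two children of $\nu$.
- $\hat R_\nu(y)$ is the binary number in $D_{d+1}$.

For a leaf neuron $j$, let $u_j(y)$ be the label of the chosen slot in the pair containing $j$. This is linear in the slot indicator. Put

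$$Q_1=\sum_{\nu\text{ internal}}(A_\nu-\hat A_\nu)(R_\nu-\hat R_\nu),$$

$$Q_2=\sum_{j<k}c_jc_kx_jx_k+\sum_{j\text{ in a leaf}}c_jx_j\big(c_j-u_j(y)\big),$$

$$Q=\Gamma\Big(2Q_1-\sum_{j\text{ in an internal node}}x_j\Big)+Q_2,$$

where $\Gamma>\max|\Delta_jQ_2|$.

Assume that $(x,y)$ satisfies the inequalities, so that $D_0$ is a correct copy. Suppose that $D_0,\dots,D_d$ are correct, where $d<q$, and let $\nu=\nu_d$. The parent of $\nu$, if there is one, has $A=\hat A$. Hence for $j\in\nu$,

$$\Delta_jQ=\Gamma\big(2\epsilon_j(R_\nu-\hat R_\nu)-1\big)+\Delta_jQ_2 .$$

This is nonpositive exactly when $\epsilon_j(R_\nu-\hat R_\nu)\le0$. Since $D_d$ is correct, $\nu$ contains a neuron of each sign that is on. Therefore (2) holds on $\nu$ if and only if $D_{d+1}$ is correct.

By induction, (2) holds along the path if and only if all the registers are correct. In that case both neurons of the chosen pair are on, and for each of them

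$$\Delta_jQ=c_j\big(V(x)-u_j(y)\big).$$

Their signs are opposite, so (2) holds for both exactly when $V(x)$ is the label of the chosen slot.

Thus the $x$-part of every solution is an assigned word. Conversely, by properties 1 and 2, each assigned word has a solution, and its slot determines $y$ uniquely. Lemma 2 now gives a network with $O(s+\log^2n)$ hidden neurons and the required stable states. ∎

## V. Nearest Neighbor Search

The network of Theorem 2 is not designed to correct errors. With at least on the order of $n$ hidden neurons, we can have exact storage and optimal error correction together.

*Theorem 3:* Let $S$ be a nonempty set of at most $K\le2^n$ words. Let $B$ and $b$ be integers with

$$B>n,\qquad \log B\le b\le B,\qquad H\le bB^2 .$$

There is a network of $O(B)$ neurons, with integer weights and thresholds of $O(b)$ bits, that has the following properties.

(a) It stores $S$ exactly.

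(b) Load any probe $x\in\{0,1\}^n$ into the visible neurons and into $n$ designated hidden neurons, and put the other neurons in a fixed state. Then, in every order of updates that keeps visiting all neurons, the network reaches a stable state after $O(B^4)$ flips. The visible part of this state is the word of $S$ nearest to $x$ in Hamming distance, with ties resolved in numerical order.

Taking $b=B=\max\{n+1,\lceil H^{1/3}\rceil\}$ gives $O(n+H^{1/3})$ neurons. By Theorem 1(a), the number of neurons is of the optimal order, and so is the relation $H\le bB^2$ at each precision.

One copy of the probe would not be enough. If $S$ consists of two adjacent words and the hidden state is fixed, one of these two probes can turn into the other at the first update.

The proof runs a search program inside the network. It is known that symmetric networks can simulate computations by drawing energy from a counter. This has been done for asynchronous updates [13], and with a linear number of neurons for parallel updates [14]. We need linear size and arbitrary update order together, and we must also control the stable states that no proper computation reaches.

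A *threshold circuit* is a sequence of threshold gates with integer weights, each depending on the inputs and on earlier gates.

*Lemma 3:* Let $\Psi:\{0,1\}^p\to\{0,1\}^p$ be computed by a threshold circuit of at most $m_0$ gates, where $p\le m_0$. Let $2\le\tau\le2^{O(m_0)}$. There is a network of $O(m_0)$ neurons, including a register of $p$ neurons and a second group of $p$ neurons, such that the following hold.

(a) In every stable state, the register holds a value in the range of $\Psi$.

(b) Suppose that both groups are loaded with $\xi$ and the other neurons are put in a fixed state. Then exactly one neuron is unstable at each step until, after $O(m_0\tau)$ flips, the state is stable and the register holds $\Psi^\tau(\xi)$.

If the circuit has $b$-bit weights and thresholds, the network has $O(b+\log m_0+\log\tau)$-bit weights and thresholds.

*Proof:* We use the two-wire representation of bits familiar from self-timed circuits. A *cell* $k$ consists of two neurons $y_k^+$ and $y_k^-$. Put

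$$f_k=y_k^++y_k^-,\qquad v_k=y_k^+-y_k^- .$$

The cell is empty if $f_k=0$. It is full if $f_k=1$, and it then holds the bit $y_k^+$.

*The ring.* Arrange $L=6m$ cells in a ring of six consecutive blocks, indexed by $i$ modulo 6. Each block has $m=O(m_0)$ cells. Among them are $p$ data cells and $\lceil\log\tau\rceil$ counter cells, and the last cell is an additional cell $\sigma_i$. Let $r_i$ be the binary number formed by the $y^+$ neurons of the counter in block $i$.

Each cell is assigned a gate whose inputs lie earlier in its own block or in the preceding block. The gates of block 0 apply $\Psi$ to the data of block $-1$. They also compute $r_0=r_{-1}+1$ if $r_{-1}<\tau-1$, and $r_0=r_{-1}$ otherwise. Every other block copies the data and the counter of its predecessor.

Write the gate of cell $k$ as $v_k=\operatorname{sgn}F_k$. Here $F_k$ is affine in the $v$'s of its inputs and has odd integer values when those inputs are full. For unused cells and for the $\sigma_i$, take $F_k=1$.

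A state is *legal* if the full cells form one arc of length $2m$ (short) or $2m+1$ (long), and all other cells are empty. The forward end of the arc is its head, and the other end is its tail. The arc will advance by alternately filling a cell at the head and emptying the tail.

*The energy.* Number the cells $1,\dots,L$ cyclically so that $\sigma_0$ is cell 1, and put $f=\sum f_k$. Define

$$
\begin{aligned}
E_0&=(f-2m)(f-2m-1)+\Big(f-\sum_kf_kf_{k+1}-1\Big)+2\sum_ky_k^+y_k^-,\\
E_1&=-\sum_kv_kF_k,\\
E_2&=(C+1)\Big(f-\sum_{k=1}^Lk\,f_k(1-f_{k+1})\Big),\\
E_3&=-G\sum_ir_i\,(f_{\sigma_i}-f_{\sigma_{i+1}}).
\end{aligned}
$$

Here $C$ is an integer bounding the change in $E_1$ under one flip, and $G=L(C+1)$. Take $E=ME_0+E_1+E_2+E_3$, where $M$ exceeds every change in $E_1+E_2+E_3$ under one flip.

The term $E_0$ vanishes on legal states and is at least 1 on their illegal neighbors. To see this, suppose first that all $f_k\le1$. Then the first summand is nonnegative, and the second is the number of arcs minus one. If instead the flip creates a cell with $f_k=2$, the second summand is at least $-1$ and the third is 2.

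From a legal state, therefore, only flips between a long arc and a short arc can occur. We compare the energy of a long arc with those of its two legal neighbors.

*The tail.* Emptying the tail lowers $E_2$ by $C+1$ and changes $E_1$ by at most $C$. It does not change $E_3$. Indeed, if the tail is a counter cell of block $i$, then $\sigma_i$ and $\sigma_{i+1}$ are both full. If the tail is $\sigma_i$, then $r_i=r_{i-1}=0$. Thus emptying the tail always lowers $E$, and refilling it always raises $E$.

*The head.* When the head $k$ is filled, its inputs are full, and the cells that use it as an input are empty. So $E_1$ changes by $-v_kF_k$.

The sum in $E_2$ is the index of the head. Hence $E_2$ is unchanged, except that it rises by $G$ when $k=\sigma_0$.

If $k$ is a counter cell of block $i$, then $\sigma_i$ and $\sigma_{i+1}$ are both empty. Hence $E_3$ changes only when $k$ is some $\sigma_i$. Altogether, filling the head changes $E$ by

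$$
\begin{cases}
-v_kF_k, & k\text{ is not one of the }\sigma_i,\\
-v_k-G(r_i-r_{i-1}), & k=\sigma_i,\ i\ne0,\\
-v_k-G(r_0-r_{-1}-1), & k=\sigma_0 .
\end{cases}\tag{3}
$$

*The run.* Start with the short arc consisting of blocks $-1$ and 0. Put $\xi$ in the data cells of block 0, set $r_0=0$, and give the other full cells fixed values.

By (3), the only flip that does not raise the energy of a short arc fills the next cell with the correct value of its gate. From the resulting long arc, the only such flip empties the tail. Both flips strictly lower the energy.

This continues through $\tau-1$ increments of the counter. In revolution $\tau$, the data of block 0 become $\Psi^\tau(\xi)$ and $r_0=r_{-1}$. By (3), $\sigma_0$ cannot be filled, so the state is stable. At most $2L\tau$ flips have occurred.

*The other stable states.* Apply Lemma 1 with two families of inequalities. The first is

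$$f_k\le1,\qquad 2m\le f\le2m+1,\qquad \sum_{j=k-2m+1}^kf_j\ge2m(f_k-f_{k+1}).$$

These inequalities hold for all $k$ exactly in the legal states.

For the second family, put $\eta_i=1-f_{\sigma_i-1}+f_{\sigma_i}$. On legal states, $\eta_i$ is nonnegative, and it vanishes exactly when the head immediately precedes $\sigma_i$. For every cell $k\ne\sigma_i$ of block $i$, and for both signs, require

$$\pm F_k-1+C'\,(1-y_k^\pm+\eta_i)\ge0,$$

where the integer $C'$ exceeds $\max|F_k|+1$. On legal states, this says that block $i$ is correctly computed from block $i-1$ whenever $\eta_i=0$.

There are $O(m)$ inequalities, and they all hold throughout the run described above. By Lemma 1(b), that run is unaffected.

Now consider an admissible state that is stable for $E$. Its arc is short, because a tail can always be emptied. By (3), the next cell is some $\sigma_i$, so block $i$ is correctly computed. If $i\ne0$, then $r_i=r_{i-1}$, and filling $\sigma_i$ with $v=1$ would lower the energy. Hence $i=0$, and the data of block 0 lie in the range of $\Psi$. Choose $z^*$ in Lemma 1 to show a value in this range as well.

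Take the $y^+$ neurons of the data cells of block 0 as the register. Take their $y^-$ neurons, complemented, as the second group. This proves (a) and (b). All constants used can be bounded by a fixed polynomial in $2^b$, $m_0$ and $\tau$. ∎

*Proof of Theorem 3:* The Appendix constructs a map $\Psi$ on $O(B)$ bits, computed by $O(B)$ threshold gates with $O(b)$-bit weights, and an integer $\tau=O(B^3)$. An $n$-bit *output field* of the argument has two properties.

- The output field of $\Psi(\xi)$ belongs to $S$ for every $\xi$.
- If $\xi$ has output field $x$ and fixed initial values elsewhere, then the output field of $\Psi^\tau(\xi)$ is the word of $S$ nearest to $x$.

Apply Lemma 3, and make the output field of the register visible. Part (b) follows at once. By Lemma 3(a), every stable state shows a word of $S$. Every word of $S$ is shown by some stable state, since it can be used as the probe. ∎

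We can now determine the number of hidden neurons needed for exact storage.

*Theorem 4:* For all sufficiently large $n$ and all $K$ with $n\log^2n\le K\le2^n$,

$$h(n,K)=\Theta\big(\min\{K/n,\ H^{1/3}\}\big).$$

*Proof:* Suppose that $K\le n^2$. Then $H\ge Kn/2$, so $K/n=O(H^{1/3})$. Theorem 2 gives $h(n,K)=O(K/n)$.

Suppose that $K>n^2$. Then $H=\Omega(n^3)$, and $H\le K(n+1)$ gives $H^{1/3}=O(K/n)$. Theorem 3 gives $h(n,K)=O(H^{1/3})$. In both cases, a network can be padded with isolated hidden neurons if necessary. This proves the upper bound.

For the lower bound, write $h=h(n,K)$. If $H\ge16n^3$, Theorem 1(a) gives

$$h\ge(H/2)^{1/3}-n\ge\tfrac12(H/2)^{1/3}.$$

If $H<16n^3$ and $h>n$, then $h>(H/16)^{1/3}$.

In the remaining case, $h\le n$ and $K\le H<16n^3\le2^{n/2}$. Since $K\ge n\log^2n$, we have $2\log K+1\le K/(32n)$ for large $n$. Theorem 1(b) then gives $h\ge K/(32n)$. ∎

## VI. Conclusion

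The number of hidden neurons needed to store arbitrary words without parasitic memories was determined up to a constant factor, for all $K\ge n\log^2n$. The counting bound of about $N^2$ words in [1] is attained in order of magnitude when a constant fraction of the neurons is hidden. It is attained even by a network that performs exact nearest neighbor search. The search network is also of optimal order with shorter weights, down to logarithmic precision.

The search guarantee assumes a correctly initialized hidden state and noiseless updates. From other initial states, we have proved only that the network ends on some stored word. The best constant factors, and the order of $h(n,K)$ for $K<n\log^2n$, are not determined here.

## Appendix
## Reading Words from the Weights

We construct the map $\Psi$ used in Theorem 3. Packing many bits into one weight and extracting them by successive comparisons is a known technique for feedforward and recurrent networks [3], [11], [15]. The compression of a sorted list below is in the spirit of Elias [8]. The additional requirement here is that the output must be a stored word even when the input is meaningless.

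*Pages.* Regard words as integers in $[0,2^n)$. Put

$$\ell=\lfloor\log(2^{n+1}/K)\rfloor,$$

so that $1\le\ell\le B$ and $K\ell\le H$. Adjoin to $S$ all multiples of $2^\ell$ in $[0,2^n)$, and sort the result. The list has at most $2K$ entries, and consecutive entries differ by at most $2^\ell$.

Cut the list into pages of $e=\lfloor B/\ell\rfloor\ge B/(2\ell)$ entries, padding the last page by repetition. A page records its first entry in full. For each entry, it also records a flag for membership in $S$ and the difference from the preceding entry on the page, taken as zero for the first entry.

A page takes at most $n+e(\ell+2)\le4B$ bits. The number of pages is at most

$$2K/e+1\le4H/B+1\le5bB .$$

Address the pages by pairs $(i,j)$ with $1\le i\le b$ and $1\le j\le5B$, filling unused pages with zeros. Split each page into $\lceil4B/b\rceil$ chunks of $b$ bits. Let $u_{tij}<2^b$ be chunk $t$ of page $(i,j)$.

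*Comparisons.* From an address in binary, $O(B)$ gates compute the indicators $\alpha_i$ and $\beta_j$ of its two parts. Let $Y$ be a proposed page with chunks $Y_t$. For each $t$ and $i$, use the gate

$$\sum_ju_{tij}\beta_j-Y_t-2^b(1-\alpha_i)\ge0 .$$

The OR of these gates over $i$ tells whether $Y_t$ is at most the corresponding chunk of the addressed page. Replacing 0 by 1 on the right tests strict inequality.

Thus $O(B)$ gates with $O(b)$-bit weights compare all the chunks at once. In particular, they test whether $Y$ is the addressed page. The weights of these gates hold the entire list.

*Records.* A *record* consists of an address, a proposed page $Y$, and an index $k$. It is valid if the address is in range, $Y$ is the addressed page, $1\le k\le e$, and flag $k$ is set.

Fix a word $x^*\in S$. Let $\omega(\rho)$ be entry $k$ of the page if the record $\rho$ is valid, and let $\omega(\rho)=x^*$ otherwise. Then $\omega$ maps the set of all records onto $S$.

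The function $\omega$ needs only $O(B)$ gates. Validity is tested by the comparisons above. To obtain entry $k$, mask the differences after position $k$, sum the others, and add the first entry. A binary tree of ripple-carry adders forms the sum with

$$O\Big(\sum_{d\ge1}e\,2^{-d}(\ell+d)\Big)=O(B)$$

Boolean gates. The same kind of tree computes a Hamming distance between two words with $O(n)$ gates.

*The program.* The argument of $\Psi$ consists of the output field, a probe field, a current record, a best record, and $O(\log B)$ bits of loop indices. One application of $\Psi$ performs one step of the following program.

1. Copy the output field into the probe field.
2. For each of the $5bB$ addresses, do the following.
   - Starting from $Y=0$, find the page in $b$ steps, from the most significant position of the chunks to the least. In each step, tentatively set that bit in every chunk. Keep it in those chunks that do not then exceed the stored chunk.
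   - In $e$ further steps, let $k=1,\dots,e$. Replace the best record by the current record whenever the latter has an $\omega$-value closer to the probe, or equally close and numerically smaller.

At the end of every step, whatever the loop indices may contain, overwrite the output field with $\omega$ of the best record.

Each step uses $O(B)$ gates with $O(b)$-bit weights, and the output field of $\Psi(\xi)$ always belongs to $S$. From the proper initial values, the program examines every word of $S$ within

$$\tau=1+5bB(b+e)=O(B^3)$$

steps. Every candidate, including the initial one, lies in $S$. The final output is therefore the word nearest to the probe.
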